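# CONVERGENCE AND FAILURE OF $L^1$-MINIMIZATION FOR UNIFORMLY CONVEX HAMILTON-JACOBI EQUATIONS IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^1$-minimization method of Guermond and Popov in dimension $d\ge2$, on quasi-uniform simplicial meshes and with penalized boundary data. The equation is stationary and nondegenerate, the Hamiltonian is smooth and uniformly convex with quadratic growth, the domain is convex, and the solution is semiconcave with compatible boundary data. We bound the $L^1$ error of an arbitrary $C^2$ function by its boundary error and a weighted $L^1$ norm of its residual, with a constant independent of that function. For elements of degree at least two and a suitably weighted $L^p$ entropy, the minimizers converge for all such problems if and only if $p\ge d$, with a rate when $p>d$. For piecewise linear elements the method fails for every $p>1$, already for the eikonal equation on uniform triangulations of a square. With a modified functional, piecewise linear minimizers converge in $L^1$ with order $1-d/p$ for every $p>d$.

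**Key words.** Finite elements, $L^1$-minimization, viscosity solution, semiconcavity, a posteriori estimate, eikonal equation.

**AMS subject classifications.** 65N12, 65N15, 65N30, 35F21, 49L25.

## 1. Introduction

The subject of this paper is the computation of viscosity solutions by minimizing a residual in $L^1$. A small residual is not enough by itself, because a Hamilton-Jacobi equation has many almost everywhere solutions.

Building on Lavery [15] and Guermond [10], Guermond and Popov add to the residual an entropy, which measures the positive part of the second derivatives in $L^p$. They proved convergence in one dimension [11], and in two dimensions under hypotheses on the mesh family [12]. In [13] they gave a one-dimensional algorithm of optimal complexity for piecewise linear elements, and they expected it to extend to two dimensions. This raises a more basic question. For which exponents, degrees and meshes do the minimizers approximate the viscosity solution in dimension $d$, and how accurately?

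The existing $L^1$ theory does not answer this question. The estimate of Lin and Tadmor [16] needs a pointwise upper bound on the second derivatives of the approximation. The later estimates in [1, 5] concern monotone schemes and viscous approximations. The residual minimization in [2] also rests on a monotone discretization; see [8] for the difficulties with the plain residual. An $L^p$ entropy provides neither monotonicity nor a pointwise bound.

We consider nondegenerate equations with a smooth, uniformly convex Hamiltonian of quadratic growth on a convex domain. The solution is assumed semiconcave, with compatible boundary data; see (2.2)–(2.5). The meshes are quasi-uniform but otherwise arbitrary, and the boundary condition is penalized. We prove the following.

1. If $v\in C^2(\overline\Omega)$ has residual $R[v]$, then, with $c$ independent of $v$,
$$\|u-v\|_{L^1}\le c\Big(\max_{\partial\Omega}|u-v|+\int_\Omega R[v]_++\int_\Omega R[v]_-\frac{(1+(\Delta v)_+)^d}{1+(\Delta v)_-}\Big).$$
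The power $d$ cannot be lowered.
2. For degree $k\ge2$ and a suitable weight in front of the entropy, the minimizers converge for all these problems if and only if $p\ge d$. With the original weight $h$ they converge when $p>(kd-1)/(k-1)$. Rates are obtained except at $p=d$.
3. For $k=1$ and $d=2$, the minimizers can stay away from the viscosity solution for every $p>1$. An algorithm that minimizes the direct analogue of the functional of [13] therefore cannot work on general planar meshes.
4. Measuring convexity over a few cells repairs the piecewise linear method. The $L^1$ error is then $O(h^{1-d/p})$ for $p>d$.

Several known ideas enter the proofs. The bound on $(v-u)_+$ is the duality argument of [16]. For $(u-v)_+$ we evolve $v$ by the exact semigroup, as in the error formula of Bressan [3]. We then apply the area formula on contact sets, as in the Alexandrov-Bakelman-Pucci method; see Cabré [4], and [9] for related error control for the Monge-Ampère equation. Choné and Le Meur [7] found that convex piecewise linear functions on structured meshes satisfy a spurious sign condition. We combine their observation with an entropy of Jin and Kohn [14], which detects the obstruction even when the $L^p$ entropy is unbounded.

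Section 2 fixes the setting, and section 3 proves the stability estimate. Convergence is established in section 4. Section 5 contains the counterexamples and section 6 the modified method. The main results are Theorems 3.3, 4.3, 5.2, 5.3 and 6.1. Section 7 lists what remains open.

## 2. The problem setting

We first state the hypotheses on the equation and then define the discrete functional.

**2.1. The continuous problem.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex, and let $\lambda\ge0$. We consider
$$R[u]:=\lambda u+H(x,Du)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{2.1}$$
The Hamiltonian $H(x,\xi)$ is smooth on $\mathbb R^d\times\mathbb R^d$, and there is $c_0>0$ such that
$$c_0I\le D^2_\xi H\le c_0^{-1}I,\qquad |H|+|D_xH|\le c_0^{-1}(1+|\xi|^2).\tag{2.2}$$
We assume that there is a bounded Lipschitz function $u$ on $\mathbb R^d$, equal to $g$ on $\partial\Omega$, such that
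$$R[u]=0\ \text{ a.e. in }\Omega,\qquad R[u]\le0\ \text{ a.e. in }\mathbb R^d,\tag{2.3}$$
$$u-c|x|^2\ \text{ is concave in }\Omega\text{ for some }c\ge0,\tag{2.4}$$
$$\lambda\sup u+H(x,0)\le-c_0\quad\text{for all }x\in\mathbb R^d.\tag{2.5}$$
Then $u|_\Omega$ is the viscosity solution of (2.1); see [6, 17].

REMARK 2.1. The inequality in (2.3) is a compatibility condition on $g$. When $g=0$ one extends $u$ by zero. Sufficient conditions for (2.4) are given in [6]. Condition (2.5) keeps the characteristics from stalling, and plays the role of (4.5)–(4.6) in [13].

We write $t_\pm=\max(\pm t,0)$, and $B_r$ is the ball of radius $r$ centered at the origin. We fix a smooth radial probability density $\rho$, supported in $\overline B_1$ and positive on $\overline B_{1/2}$, and set $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$.

If $\nu\ge0$ is a measure and $D^2v\le\nu I$ in the sense of distributions, then $|D^2v|\le(d+1)\nu-\Delta v$. Hence
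$$\int\chi\,d|D^2v|\le(d+1)\int\chi\,d\nu+\int D\chi\cdot Dv\tag{2.6}$$
for every test function $\chi\ge0$.

**2.2. The discrete problem.** For $0<h\le1$, let $\mathcal T_h$ be a conforming simplicial mesh that covers $\overline\Omega$ and whose cells all meet $\Omega$. We assume that
$$\text{every cell has diameter at most }h\text{ and contains a ball of radius }c_mh,\tag{2.7}$$
with $c_m>0$ fixed. Let $X_h$ be the space of continuous piecewise polynomials of degree at most $k\ge1$, and let $I_h$ be the Lagrange interpolant.

For a face $F=K_1\cap K_2$, let $n_F$ be the unit normal pointing into $K_2$, and set $j_F(v)=(Dv|_{K_2}-Dv|_{K_1})\cdot n_F$. Let $\kappa(v)$ be the positive part of the largest eigenvalue of the cellwise Hessian. Given $p>1$ and a weight $\tau=\tau(h)\in[h,1]$, define
$$E(v)=\int_\Omega\kappa(v)^p+h^{1-p}\sum_F\int_{F\cap\Omega}j_F(v)_+^p,\qquad \mathcal B(v)=\max_{\partial\Omega}|v-g|,$$
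$$J(v)=\int_\Omega|R[v]|+\tau E(v)+\mathcal B(v).\tag{2.8}$$
For $\tau=h$ this is the $d$-dimensional form of [13, (2.10)], except that the boundary condition is penalized. We denote by $u_h$ any minimizer of $J$ over $X_h$. One exists because $J$ is continuous and, by (3.2) below, coercive.

The letter $c$ stands for constants that may depend on the problem and on $k,p,c_m,\rho$. They do not depend on $h$, on $\tau$, or on the function being estimated.

The singular part of $D^2v$ is $\sum_Fj_F(v)\,n_F\otimes n_F\,\mathcal H^{d-1}|_F$. Therefore $D^2v\le\nu_vI$ in $\Omega$, where
$$\nu_v=\kappa(v)\,dx|_\Omega+\sum_Fj_F(v)_+\mathcal H^{d-1}|_{F\cap\Omega}.$$
By (2.7), the faces have total area at most $c\delta^d/h$ inside a ball of radius $\delta\ge h$. Applying Hölder's inequality on such balls and integrating over their centers gives
$$\|\nu_v*\rho_\delta\|_{L^p(\mathbb R^d)}\le cE(v)^{1/p}\quad(\delta\ge h),\qquad \nu_v(\Omega)\le cE(v)^{1/p}.\tag{2.9}$$

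## 3. $L^1$-stability

We estimate the two signs of the error separately. Hypotheses (2.2)–(2.5) are in force in sections 3, 4 and 6.

**3.1. The error from above.** Here only the semiconcavity of $u$ is needed.

LEMMA 3.1. *Every $v\in C^{0,1}(\overline\Omega)$ satisfies*
$$\int_\Omega(v-u)_+\le c\Big(\mathcal B(v)+\int_\Omega R[v]_+\Big),\tag{3.1}$$
$$\|u-v\|_{L^1(\Omega)}\le c\Big(1+\mathcal B(v)+\int_\Omega R[v]_+\Big).\tag{3.2}$$

*Proof.* Let $b=D_\xi H(x,Du)$. Mollifying $u$ and using (2.2) and (2.4), we obtain $\operatorname{div}b\le c$ in $\Omega$ in the sense of distributions. Convexity and (2.5) give $b\cdot Du\ge H(x,Du)-H(x,0)\ge c_0$.

Take $\beta>\mathcal B(v)$. The function $e=(v-u-\beta)_+$ has compact support in $\Omega$, and $b\cdot De\le R[v]_+$ by convexity. Testing $\operatorname{div}b\le c$ with $e\exp(-Mu)$ yields
$$(Mc_0-c)\int_\Omega e\exp(-Mu)\le\int_\Omega R[v]_+\exp(-Mu).$$
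Fixing $M$ large and letting $\beta\downarrow\mathcal B(v)$ proves (3.1).

Poincaré's inequality, applied to $(|v|-\|u\|_\infty-\mathcal B(v))_+$, gives $\|v\|_{L^1}\le c(1+\mathcal B(v)+\|Dv\|_{L^1})$. By (2.2), $|Dv|\le\eta(R[v]_++\lambda|v|)+c_\eta$ for every $\eta>0$. A small $\eta$ gives (3.2). $\square$

**3.2. The error from below.** Set $\ell=\inf u-1$ and
$$\Theta(x,r,\xi)=\big(\lambda\max(r,\ell)+H(x,\xi)\big)_-,\qquad W(s)=\frac{(1+s_+)^d}{1+s_-}.$$
The function $\Theta$ is bounded, Lipschitz in $(r,\xi)$, and nonincreasing in $r$. It vanishes when $|\xi|\ge c_1$, for some constant $c_1$. We write $\Theta[v]=\Theta(x,v,Dv)$ and note that $\Theta[v]\le R[v]_-$.

LEMMA 3.2. *Let $O\subset\Omega+B_1$ be open, and let $w\in C^2(\overline O)$ satisfy $w\ge u$ on $\partial O$. Then, with $c$ independent of $O$ and $w$,*
$$\min\Big\{1,\int_O(u-w)_+\Big\}\le c\int_O\Theta[w]\,W(\Delta w).\tag{3.3}$$

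*Proof.* **Step 1.** Suppose that $\min w<\ell$. If $|\xi|\le\varrho$ with $\varrho$ small, then $w-\xi\cdot x$ attains its minimum at a point where $w<\inf u$. This point lies in $O$, so $Dw=\xi$ and $D^2w\ge0$ there. After reducing $\varrho$, (2.5) gives $\Theta[w]\ge c_0/2$ at that point.

Since $\det D^2w\le W(\Delta w)$ wherever $D^2w\ge0$, the area formula yields
$$|B_\varrho|\le2c_0^{-1}\int_O\Theta[w]\,W(\Delta w),$$
and (3.3) follows. From now on we assume $w\ge\ell$, so that $\Theta[w]=R[w]_-$.

**Step 2.** Fix $x\in O$ with $w(x)<u(x)$. Let $L$ be the Legendre transform of $H$ in $\xi$. Put $m(0)=w(x)$, and for $t>0$ put
$$m(t)=\min\Big\{e^{-\lambda t}w(\gamma(-t))+\int_{-t}^0e^{\lambda s}L(\gamma,\dot\gamma)\,ds\Big\}.$$
The minimum is over $H^1$ curves in $\mathbb R^d$ with $\gamma(0)=x$ and $\gamma(-t)\in\overline O$.

By (2.2), $L$ is smooth, is uniformly convex in the velocity, and satisfies the natural quadratic growth conditions. Minimizers therefore exist and are smooth. The function $m$ is continuous: for $t>0$ this follows by rescaling time, and at $t=0$ it follows from coercivity.

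Since $L\ge-H(\cdot,0)\ge\lambda\sup u+c_0$, we have
$$m(t)\ge\sup u+e^{-\lambda t}(\ell-\sup u+c_0t).$$
Hence there is a first time $t_x\le T:=(\sup u-\ell)/c_0$ at which $m(t_x)=u(x)$.

By (2.3) and Jensen's inequality, $R[u*\rho_\delta]\le c\delta$ on $\mathbb R^d$. Integrating along a curve and letting $\delta\to0$ gives
$$u(x)\le e^{-\lambda t}u(\gamma(-t))+\int_{-t}^0e^{\lambda s}L(\gamma,\dot\gamma)\,ds.$$
If $0<t<t_x$, the starting point $y=\gamma(-t)$ of a minimizer must then satisfy $w(y)<u(y)$. In particular $y\in O$.

**Step 3.** Keep $t$, $\gamma$ and $y$ as above, and let $\zeta=\dot\gamma(-t)$. Since $y$ is an interior point, the first variation gives $Dw(y)=D_\zeta L(y,\zeta)$. It also gives
$$x=X(t,y,Dw(y)),$$
where $X(t,y,\xi)$ is the position at time $t$ of the solution of
$$\dot X=D_\xi H(X,\Xi),\qquad \dot\Xi=-D_xH(X,\Xi)-\lambda\Xi$$
issued from $(y,\xi)$. This flow is smooth. It is complete because $|\frac d{dt}H|\le c(1+|H|)$ along it.

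Prolong $\gamma$ backward from $y$, with velocity $\zeta$, for a time $\epsilon$. Since $Dw(y)\cdot\zeta-L(y,\zeta)=H(y,Dw(y))$, we obtain
$$m(t+\epsilon)\le m(t)-\epsilon e^{-\lambda t}R[w](y)+o(\epsilon).$$
The upper right Dini derivative of $m$ therefore satisfies
$$D^+m(t)\le\Theta[w](y).\tag{3.4}$$

If $\Theta[w](y)>0$, then $|Dw(y)|\le c_1$, and $(\gamma,\dot\gamma)$ stays in a fixed compact set. Take the second variation in the direction $s\mapsto-(s/t)n$, where $n$ is a unit vector. The integral term contributes at most $c(t+1+1/t)$. As $t\le T$, it follows that $tD^2w(y)\ge-c_2I$ for a constant $c_2$.

**Step 4.** Define
$$\Gamma=\{(t,y)\in(0,T)\times O:\ \Theta[w](y)>0,\ \ tD^2w(y)\ge-c_2I\}.$$
Let $N(t,x)$ be the sum of $\Theta[w](y)$ over all $y$ such that $(t,y)\in\Gamma$ and $X(t,y,Dw(y))=x$.

Step 3 gives $D^+m(t)\le\min\{N(t,x),\sup\Theta\}$ on $(0,t_x)$. Thus $m(t)-t\sup\Theta$ is nonincreasing there, and
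$$u(x)-w(x)=m(t_x)-m(0)\le\int_0^{t_x}m'(t)\,dt\le\int_0^TN(t,x)\,dt.$$
We integrate in $x$ and apply the area formula to $(t,y)\mapsto(t,X(t,y,Dw(y)))$:
$$\int_O(u-w)_+\le\iint_\Gamma\Theta[w]\,\big|\det(D_yX+D_\xi X\,D^2w)\big|\,dt\,dy.$$

On $\Gamma$ we have $|D_yX|\le c$, $|D_\xi X|\le ct$ and $|D^2w|\le(\Delta w)_++dc_2/t$. The determinant is therefore at most $c(1+(\Delta w)_+)^d$ in absolute value. Moreover, $(t,y)\in\Gamma$ forces $t\le T$ and $t(\Delta w)_-\le dc_2$. Integration in $t$ thus produces the factor $c/(1+(\Delta w)_-)$, and (3.3) follows. $\square$

**3.3. The stability estimate.** We now combine the two bounds.

THEOREM 3.3. *Assume (2.2)–(2.5). There is $c$ such that every $v\in C^2(\overline\Omega)$ satisfies*
$$\|u-v\|_{L^1(\Omega)}\le c\Big(\mathcal B(v)+\int_\Omega R[v]_++\int_\Omega R[v]_-W(\Delta v)\Big).\tag{3.5}$$

*Proof.* Apply Lemma 3.2 with $O=\Omega$ and $w=v+\mathcal B(v)$. If the minimum in (3.3) is the integral, add (3.1). Otherwise the bracket in (3.5) is bounded below by a positive constant, and (3.2) applies. $\square$

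REMARK 3.1. Rounding a concave kink creates a layer of some thickness $\delta$, in which $R[v]$ is negative and of order one and $\Delta v$ is of order $-1/\delta$. Such a layer contributes $O(\delta)$ to the plain residual, but only $O(\delta^2)$ to (3.5).

COROLLARY 3.4. *Assume (2.2)–(2.5). Let $v\in C^{0,1}(\overline\Omega)$ solve the equation in (2.1) almost everywhere, with $v=g$ on $\partial\Omega$. If $\Delta v\le f$ in the sense of distributions for some $f\in L^d(\Omega)$, then $v=u$.*

*Proof.* By (3.1), $v\le u$. We may take $f\ge0$ and extend it by zero. Apply Lemma 3.2 on $O=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$ to $w=v*\rho_\delta+c\delta$, with $c$ large enough that $w\ge u$ on $\partial O$.

As $\delta\to0$, $\Theta[w]\to0$ boundedly and almost everywhere. Also $W(\Delta w)\le(1+f*\rho_\delta)^d$, and this bound converges in $L^1$. Hence $u\le v$. $\square$

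For bounded $f$ this uniqueness criterion is classical [17]; see also [18] for weakened forms of semiconcavity. Within our class, the corollary verifies the selection hypothesis [13, (2.4)] for $q$-semiconcave solutions whenever $q\ge d$.

## 4. Convergence analysis

We transfer the stability estimate to finite element functions and then bound the minimum of $J$.

**4.1. Functions with kinks.** Extend the concave Lipschitz function in (2.4) as the infimum of its supporting affine functions. This gives a locally Lipschitz extension $\bar u$ of $u|_\Omega$ with $D^2\bar u\le cI$ on $\mathbb R^d$.

Let $\sigma$ be the signed distance to $\partial\Omega$, positive in $\Omega$. It is concave, and $|D\sigma|=1$ almost everywhere. Set $z=\bar u+\Lambda\sigma$, with $\Lambda$ so large that $|Dz|\ge c_1$ almost everywhere in $\Omega+B_1$. For $v\in C^{0,1}(\overline\Omega)$ and $\beta>\mathcal B(v)$, define
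$$v^\beta=\min(v,z-\beta)\ \text{ in }\overline\Omega,\qquad v^\beta=z-\beta\ \text{ outside }\overline\Omega.$$

LEMMA 4.1. *Assume that $D^2v\le\nu I$ in $\Omega$ for a finite measure $\nu\ge0$ on $\Omega$.*

(i) *We have $D^2v^\beta\le(\nu+c)I$ in $\mathbb R^d$.*

(ii) *Let $\varphi$ be a smooth probability density supported in $\overline B_r$, $r\le1$. Assume that $\Delta(v^\beta*\varphi)\le c'+f$ with $f\ge0$. Then, for $p\ge d$ and $0<\tau\le1$,*
$$\|u-v\|_{L^1(\Omega)}\le c\tau^{-d/p}\Big(\beta+\|R[v]\|_{L^1(\Omega)}+r\big(1+\nu(\Omega)\big)+\tau\|f\|_{L^p}^p\Big),\tag{4.1}$$
*where $c$ also depends on $c'$.*

*Proof.* Since $z-\beta<v$ on $\partial\Omega$, we have $v^\beta=z-\beta$ near $\mathbb R^d\setminus\Omega$. Inside $\Omega$, the minimum of the smooth functions $v*\rho_\delta$ and $z*\rho_\delta-\beta$ has distributional Hessian at most $(\nu*\rho_\delta+c)I$. Letting $\delta\to0$ proves (i).

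Use (2.6) with a cutoff equal to one on $\Omega+B_2$. It gives $|D^2v^\beta|(\Omega+B_2)\le c(1+\nu(\Omega))$. Since $Dv^\beta=Dz$ outside $\Omega$, Poincaré's inequality gives the same bound for $\|Dv^\beta\|_{L^1(\Omega+B_2)}$. With $O=\Omega+B_r$ we deduce
$$\|v^\beta*\varphi-v^\beta\|_{W^{1,1}(O)}\le cr(1+\nu(\Omega)).\tag{4.2}$$

Let $w=v^\beta*\varphi+\beta+c''r$. On $\partial O$ we have $w=z*\varphi+c''r$, so $w\ge u$ there if $c''$ is large. Almost everywhere in $O$, the function $\Theta[v^\beta]$ vanishes where $v^\beta=z-\beta$ and is at most $R[v]_-$ elsewhere. The properties of $\Theta$ and (4.2) give
$$\int_O\Theta[w]\le\|R[v]\|_{L^1(\Omega)}+cr(1+\nu(\Omega)).$$
Distinguishing $f\le\tau^{-1/p}$ from $f>\tau^{-1/p}$, and using that $\Theta$ is bounded, we find
$$\Theta[w]\,W(\Delta w)\le c\tau^{-d/p}\big(\Theta[w]+\tau f^p\big).$$

By Lemma 3.2, $\min\{1,\int_O(u-w)_+\}$ is bounded by the right-hand side of (4.1). If this minimum equals one, (3.2) concludes the proof. Otherwise we use $u-v\le(u-w)+(w-v^\beta)$ in $\Omega$, together with (4.2) and (3.1). $\square$

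**4.2. A competitor on arbitrary meshes.** We spread the kinks of $u$ over a width $\delta$, which may be much larger than $h$.

LEMMA 4.2. *Let $h\le\delta\le1$ and $v=I_h(\bar u*\rho_\delta)$. For every exponent $p\ge1$ in the definition of $E$,*
$$\|v-u\|_{L^\infty(\Omega)}+\|R[v]\|_{L^1(\Omega)}\le c\delta,\qquad E(v)\le c+ch^{(k-1)p}\delta^{1-kp}.$$
*Consequently,*
$$J(u_h)\le c\big(\tau+\tau^{1/(kp)}h^{1-1/k}\big).\tag{4.3}$$

*Proof.* Write $U=\bar u*\rho_\delta$ and $G(x)=\delta^{-d}|D^2\bar u|(x+B_{3\delta})$. By (2.6), $G\le c/\delta$ and $\int G\le c$ on $\Omega+B_1$. Hence $\int G^p\le c\delta^{1-p}$ there.

On each cell $K$ we have $|D^{k+1}U|\le c\delta^{1-k}\inf_KG$, so that
$$\|D^i(v-U)\|_{L^\infty(K)}\le ch^{k+1-i}\delta^{1-k}\inf_KG,\qquad i=0,1,2.$$
It follows that $v$ is uniformly Lipschitz and that $\|v-u\|_{L^\infty}+\|Dv-Du\|_{L^1}\le c\delta$. This bounds the residual.

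Since $U$ is smooth and $D^2U\le cI$, the same interpolation estimate bounds both $\kappa(v)$ and $h^{-1}|j_F(v)|$. It gives
$$E(v)\le c+c(h/\delta)^{(k-1)p}\int_{\Omega+B_1}G^p.$$
Finally, $\delta=\tau^{1/(kp)}h^{1-1/k}$ lies in $[h,1]$ and yields (4.3). $\square$

**4.3. Convergence of the minimizers.**

THEOREM 4.3. *Assume (2.2)–(2.5) and (2.7), and let $p\ge d$ and $h\le\tau\le1$.*

(i) *For every $k\ge1$ and every $v\in X_h$,*
$$\|u-v\|_{L^1(\Omega)}\le c\,\tau^{-d/p}\big(J(v)+h\big).\tag{4.4}$$

(ii) *Let $k\ge2$, $\tau\ge h^{(k-1)p/(kp-1)}$, and $\tau\to0$ as $h\to0$. Then $u_h\to u$ in $H^1(\Omega)$, and*
$$\|u-u_h\|_{L^1(\Omega)}\le c\,\tau^{1-d/p}.$$

(iii) *Let $k\ge2$, $\tau=h$ and $p>(kd-1)/(k-1)$. Then $u_h\to u$ in $H^1(\Omega)$, and*
$$\|u-u_h\|_{L^1(\Omega)}\le c\,h^{((k-1)p-kd+1)/(kp)}.$$

*Proof.* **Step 1.** Apply Lemma 4.1 with $\nu=\nu_v$, $\beta=\mathcal B(v)+h$, $\varphi=\rho_h$ and $f=d\,(\nu_v*\rho_h)$. By (2.9), $\|f\|_{L^p}^p\le cE(v)$ and $h\nu_v(\Omega)\le c(h+\tau E(v))$. This proves (i).

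In case (ii), (4.3) gives $J(u_h)\le c\tau$. In case (iii) it gives $J(u_h)\le ch^{1-(p-1)/(kp)}$. Both $L^1$ bounds now follow from (4.4).

**Step 2.** Since $J(u_h)\to0$, (3.2) and (2.2) show that $u_h$ is bounded in $H^1$. If $u_h\to u$ in $L^1$, the convergence is therefore weak in $H^1$. It is then strong, as one sees by integrating
$$\tfrac12c_0|Du_h-Du|^2\le R[u_h]-\lambda(u_h-u)-D_\xi H(x,Du)\cdot(Du_h-Du).\tag{4.5}$$

**Step 3.** It remains to prove $L^1$ convergence in (ii) when $p=d$. Here $E(u_h)\le c$. Let $v$ be the weak $H^1$ limit of a subsequence. Its trace is $g$.

By (2.6) and (2.9), $Du_h$ is locally bounded in $BV$. A further subsequence of the gradients converges almost everywhere, so $R[v]=0$ almost everywhere. Then $|Dv|^2\le c(1+|v|)$, which shows that $\sqrt{1+|v|}$, and hence $v$, is Lipschitz.

Finally, $\Delta v$ is bounded above by a weak $L^d$ limit of $d\,(\nu_{u_h}*\rho_h)$. Corollary 3.4 gives $v=u$. $\square$

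## 5. Counterexamples

We now show that the conditions $p\ge d$ and $k\ge2$ cannot be dropped. Throughout this section, $h\le\tau\le1$ and $\tau\to0$ as $h\to0$.

**5.1. A spurious point source.** Let $\Omega=(-1,1)^d$, $\lambda=0$ and $g(x)=|x|$. Consider
$$H_a(x,\xi)=|\xi|^2-1-a(x)\cdot\Big(\xi-\frac x{|x|}\Big),$$
where $a$ is a smooth vector field with compact support in $\Omega\setminus\{0\}$ and $|a|\le\frac12$. Conditions (2.2) and (2.5) hold, and $|x|$ is an almost everywhere solution for every such $a$.

For $a=0$ this is the eikonal equation, and its viscosity solution is
$$u_0(x)=\min_{i,\pm}|x\pm2e_i|.$$
Indeed, $u_0=g$ on $\partial\Omega$, and $\min(u_0,d+4)$ satisfies (2.3)–(2.4).

LEMMA 5.1. *There is $c_3$, depending only on $d,k,p,c_m$, such that for every $a$ as above*
$$J(u_h)\le c_3\begin{cases}\tau,&p<d,\\ \tau(1+|\log\tau|),&p=d,\\ \tau^{d/p},&p>d.\end{cases}$$

*Proof.* Fix a smooth function $V$ equal to $|x|$ outside $B_1$. Let $r=\tau^{1/p}\ge h$, $V_r=rV(\cdot/r)$ and $v=I_hV_r$. Since $|D^2V_r|\le c/(|x|+r)$, the interpolation estimates give
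$$\mathcal B(v)\le ch,\qquad \int_\Omega\Big|Dv-\frac x{|x|}\Big|\le c(r^d+h),\qquad E(v)\le c\int_{\Omega+B_1}(|x|+r)^{-p}.$$
The gradient $Dv$ is bounded, so $|R[v]|\le c\,\big|Dv-x/|x|\big|$ with $c$ independent of $a$. The result follows from $J(u_h)\le J(v)$. $\square$

REMARK 5.1. The case $a=0$ shows that three of our statements are sharp.

- The functions $V_r$ violate (3.5) as $r\to0$ if the power $d$ in $W$ is lowered.
- Corollary 3.4 fails with $L^q$ in place of $L^d$ for every $q<d$, because $|x|\in W^{2,q}(\Omega)$.
- For $p>d$, the functions $I_hV_r$ show that the factor $\tau^{-d/p}$ in (4.4) is of optimal order.

**5.2. Exponents below the dimension.**

THEOREM 5.2. *Let $1<p<d$ and $k\ge1$, and fix $c_m$. There is a problem satisfying (2.2)–(2.5) such that, for every mesh family satisfying (2.7) and all weights with $h\le\tau\to0$,*
$$\liminf_{h\to0}\|u-u_h\|_{L^1(\Omega)}>0.$$

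*Proof.* On the ball $\omega=\frac12e_1+B_{1/8}$ the function $u_0$ is smooth, and $\big|Du_0-x/|x|\big|\ge1$. Let
$$u=u_0+n^{-3/2}\chi(x)\sin(nx_1),\qquad 0\ne\chi\in C_c^\infty(\omega).$$
Set $a=0$ outside $\omega$, and in $\omega$ set
$$a=(|Du|^2-1)\,\frac{Du-x/|x|}{\big|Du-x/|x|\big|^2}.$$
For large $n$ this field is smooth and compactly supported, $|a|\le\frac12$, and $H_a(x,Du)=0$ almost everywhere in $\Omega$. Hence $\min(u,d+4)$ satisfies (2.3)–(2.4) for $H_a$.

Lemma 5.1 gives $E(u_h)\le c_3$. Suppose that a subsequence of $u_h$ converges to $u$ in $L^1$. Since $\Delta(u_h*\rho_h)\le d\,(\nu_{u_h}*\rho_h)$ on $\omega$ for small $h$, (2.9) then bounds $\|(\Delta u)_+\|_{L^p(\omega)}$ by a constant independent of $n$. This norm tends to infinity with $n$, so it suffices to fix $n$ large. $\square$

**5.3. Piecewise linear elements.** Let $d=2$. Divide $\Omega$ into equal squares, and cut each square along its diagonal parallel to $(1,1)$.

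THEOREM 5.3. *Consider $|Du|^2=1$ in $(-1,1)^2$ with $u=|x|$ on the boundary, and take $k=1$ on the meshes just described. For every $p>1$ and all weights with $h\le\tau\to0$,*
$$\liminf_{h\to0}\|u_0-u_h\|_{L^1(\Omega)}>0.$$

*Proof.* Suppose that $u_h\to u_0$ in $L^1$ along a subsequence. By Lemma 5.1 and (4.5), the convergence also holds in $H^1$.

**Step 1.** Since $p>1$, we can choose $s$ with
$$\frac{2p-1}{p^2+p-1}<s<\min\Big(1,\frac2p\Big).\tag{5.1}$$
Set $\delta=\tau^s\ge h$, $M=\tau^{(s-1)/p}\ge1$ and $\varepsilon=\|R[u_h]\|_{L^1}$. Lemma 5.1 gives $\varepsilon=o(\delta)$ and $E(u_h)^{1/p}\le cM$.

Fix $0\le\chi\in C_c^\infty(\Omega)$. Let $w=u_h*\rho_\delta$ near $\operatorname{supp}\chi$, and let $f=\nu_{u_h}*\rho_\delta$.

Only the diagonal edges contribute to $\partial_{12}u_h$. On these edges the off-diagonal entry of $n_F\otimes n_F$ is $-\frac12$. Together with (2.9), this gives
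$$\partial_{12}w\ge-f,\qquad \|f\|_{L^p}\le cM.\tag{5.2}$$

**Step 2.** We use a truncated Jin-Kohn entropy. Define
$$\theta(t)=\int_0^t\big(1-2\min(r^2,1)\big)\,dr,\qquad \Sigma(\xi)=\big(\theta(\xi_2),\theta(\xi_1)\big),\qquad P(\xi)=\theta'(\xi_1)+\theta'(\xi_2).$$
The map $\Sigma$ is Lipschitz, and
$$P_+=2(1-|\xi|^2)_+,\qquad P_-\le2\min\big(1,(|\xi|^2-1)_+\big).$$
By (5.2),
$$\operatorname{div}\Sigma(Dw)=P(Dw)\,\partial_{12}w\ge-P_+(Dw)f-P_-(Dw)|\partial_{12}w|.\tag{5.3}$$
We show that both terms on the right tend to zero in $L^1(\operatorname{supp}\chi)$.

Let $A(x)$ be the mean of $|R[u_h]|$ over $x+B_\delta$. Jensen's inequality gives $P_-(Dw)\le c\min(1,A)$. We also have $|\partial_{12}w|\le c\delta^{-1}(1+A)$. Hence
$$\int_{\operatorname{supp}\chi}P_-(Dw)|\partial_{12}w|\le c\varepsilon/\delta\to0.$$

By (2.6) and (2.9), $\|Dw-Du_h\|_{L^1(\operatorname{supp}\chi)}\le c\delta M$. Since $P_+$ is Lipschitz, it follows that $\int_{\operatorname{supp}\chi}P_+(Dw)\le2\varepsilon+c\delta M\le c\delta M$. Since $P_+$ is also bounded, Hölder's inequality yields
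$$\int_{\operatorname{supp}\chi}P_+(Dw)f\le c(\delta M)^{1-1/p}M=c\,\tau^{[s(p^2+p-1)-(2p-1)]/p^2}.$$
This tends to zero by (5.1).

As $Dw\to Du_0$ in $L^2(\operatorname{supp}\chi)$, we can test (5.3) with $\chi$ and pass to the limit. Thus
$$\operatorname{div}\Sigma(Du_0)\ge0\quad\text{in }\Omega\text{ in the sense of distributions.}\tag{5.4}$$

**Step 3.** Near $(t,-t)$, $0<t<1$, the function $u_0$ equals $|x-2e_1|$ for $x_1+x_2>0$ and $|x+2e_2|$ for $x_1+x_2<0$. Let $(\alpha_1,\alpha_2)$ be the unit vector in the direction $(t,2-t)$. The traces of $Du_0$ from these two sides are $-(\alpha_2,\alpha_1)$ and $(\alpha_1,\alpha_2)$, respectively.

Off the line $x_1+x_2=0$ the divergence in (5.4) vanishes locally, because $P=0$ on the unit circle. On the line it has density
$$-\sqrt2\,\big(\theta(\alpha_1)+\theta(\alpha_2)\big).$$
This is negative, since $\theta(\alpha)=\alpha-\frac23\alpha^3>0$ for $0<\alpha\le1$. We have contradicted (5.4). $\square$

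REMARK 5.2. The failure is not caused by the boundary penalty. The competitor in Lemma 5.1 interpolates $g$, so the same proof applies when the boundary values are imposed at the nodes.

## 6. A convergent piecewise linear method

Interpolating a concave kink that crosses the cells creates convex jumps on some faces, and $E$ penalizes each of them heavily. We remove this effect by letting the surrounding concavity compensate for these jumps.

Take $k=1$. Let $c_\rho=(|B_{1/4}|\min_{\overline B_{1/2}}\rho)^{-1}\ge1$ and $r=4c_\rho h$. Define
$$\Delta_rv=r^{-2}(v*\rho_r-v),\qquad \Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\},$$
$$\mathcal B_*(v)=\max\{|v(x)-g(y)|:\ x\in\overline\Omega,\ y\in\partial\Omega,\ |x-y|\le r\}.$$
The modified functional is
$$J_*(v)=\int_\Omega|R[v]|+h\sum_F\int_{F\cap\Omega}j_F(v)_++h\int_{\Omega_r}(\Delta_rv)_+^p+\mathcal B_*(v).$$

THEOREM 6.1. *Assume (2.2)–(2.5) and (2.7), and let $k=1$, $p>d$ and $r\le\frac12$. Then $\min_{X_h}J_*\le ch$, and*
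$$\|u-v\|_{L^1(\Omega)}\le ch^{-d/p}\big(J_*(v)+h\big)\qquad\text{for all }v\in X_h.\tag{6.1}$$
*In particular, every family with $J_*(v_h)=O(h)$ converges to $u$ in $H^1(\Omega)$, with $L^1$ error $O(h^{1-d/p})$.*

*Proof.* **Step 1.** Let $v=I_h(\bar u*\rho_h)$. Lemma 4.2, with $\delta=h$ and exponent one, bounds all terms of $J_*(v)$ except the third by $ch$. It remains to show that $\Delta_rv\le c$ in $\Omega_r$.

Write $\bar u*\rho_h=U+c|x|^2$ with $U$ concave. Since $0\le I_h|x|^2-|x|^2\le h^2$, we have $\Delta_rI_h|x|^2\le2$.

Fix $x\in\Omega_r$ and set $e(y)=U(x)+DU(x)\cdot(y-x)-U(y)$. This function is convex and nonnegative, and it vanishes at $x$. Convexity and the mean value inequality on balls of radius $r/4$ give
$$(U-I_hU)(x)=I_he(x)\le\max_{x+\overline B_h}e\le\frac{4h}r\max_{x+\overline B_{r/4}}e\le\frac{4hc_\rho}r(e*\rho_r)(x)=(U-U*\rho_r)(x).$$
Thus $I_hU(x)\ge(U*\rho_r)(x)$. Since $I_hU\le U$, we conclude that $\Delta_rI_hU(x)\le0$. Hence $J_*(v)\le ch$.

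**Step 2.** Let $v\in X_h$ be arbitrary. Take $\beta=\mathcal B_*(v)+cr$, with $c$ so large that $z-\beta<v$ on $\overline\Omega\setminus\Omega_r$.

At a point where $v^\beta=z-\beta$, we have $\Delta_rv^\beta\le\Delta_rz\le c$. Every other point lies in $\Omega_r$ and satisfies $v^\beta=v$, so $\Delta_rv^\beta\le\Delta_rv$ there. Therefore
$$\Delta_rv^\beta\le c+\mathbf 1_{\Omega_r}(\Delta_rv)_+.$$

Let $\Phi$ be the fundamental solution of $-\Delta$, and let $\psi=\Phi-\Phi*\rho$. By Newton's theorem, $\psi$ is nonnegative, integrable and supported in $\overline B_1$. Set $\psi_r=r^{-d}\psi(\cdot/r)$ and $\varphi=\|\psi\|_{L^1}^{-1}\psi_r*\rho_r$. This is a smooth probability density supported in $\overline B_{2r}$, and
$$\Delta(v^\beta*\varphi)=\|\psi\|_{L^1}^{-1}(\Delta_rv^\beta)*\rho_r\le c+f,\qquad \|f\|_{L^p}^p\le c\int_{\Omega_r}(\Delta_rv)_+^p.$$

The second term of $J_*$ equals $h\nu_v(\Omega)$. Lemma 4.1 with $\tau=h$ now gives (6.1). Convergence in $H^1$ follows as in Step 2 of the proof of Theorem 4.3. $\square$

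## 7. Conclusions

Under (2.2)–(2.5), an integral bound on the convex part of an approximation suffices for quantitative $L^1$-stability, and the critical exponent is the space dimension. With penalized boundary data and a suitable weight, the Guermond-Popov functional converges on every quasi-uniform mesh family when $k\ge2$ and $p\ge d$. Its piecewise linear version can fail in the plane for every exponent. The modified functional of section 6 restores convergence, with an order arbitrarily close to one.

Several questions remain. For $k\ge2$ and the weight $\tau=h$, we have not decided the range $d\le p\le(kd-1)/(k-1)$. The stability factor in (4.4) is optimal for $p>d$, but we do not claim that the resulting rates for the minimizers are optimal. We also give no algorithm for these nonconvex minimization problems. Estimates (4.4) and (6.1) do, however, apply to the output of any such algorithm.

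## REFERENCES

[1] A. Basti and F. Camilli, *$L^p$ estimates for numerical approximation of convex Hamilton-Jacobi equations*, arXiv:2512.24051.

[2] O. Bokanowski, C. Esteve-Yagüe and R. Tsai, *Solving Hamilton-Jacobi equations by residual minimization of monotone finite-difference discretizations*, arXiv:2601.21764.

[3] A. Bressan, *Hyperbolic Systems of Conservation Laws*, Oxford University Press, Oxford, 2000.

[4] X. Cabré, *Nondivergent elliptic equations on manifolds with nonnegative curvature*, Comm. Pure Appl. Math., 50, 623–665, 1997.

[5] F. Camilli, A. Goffi and C. Mendico, *Quantitative and qualitative properties for Hamilton-Jacobi PDEs via the nonlinear adjoint method*, arXiv:2307.12932.

[6] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[7] P. Choné and H. Le Meur, *Non-convergence result for conformal approximation of variational problems subject to a convexity constraint*, Numer. Funct. Anal. Optim., 22, 529–547, 2001.

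[8] C. Esteve-Yagüe, R. Tsai and S. Osher, *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716.

[9] D. Gallistl and N.T. Tran, *Stability and guaranteed error control of approximations to the Monge-Ampère equation*, arXiv:2301.06805.

[10] J.L. Guermond, *A finite element technique for solving first-order PDEs in $L^p$*, SIAM J. Numer. Anal., 42(2), 714–737, 2004.

[11] J.L. Guermond and B. Popov, *$L^1$-minimization methods for Hamilton-Jacobi equations: the one-dimensional case*, Numer. Math., 109, 269–284, 2008.

[12] J.L. Guermond and B. Popov, *$L^1$-approximation of stationary Hamilton-Jacobi equations*, SIAM J. Numer. Anal., 47(1), 339–362, 2008.

[13] J.L. Guermond and B. Popov, *An optimal $L^1$-minimization algorithm for stationary Hamilton-Jacobi equations*, Commun. Math. Sci., 7(1), 211–238, 2009.

[14] W. Jin and R.V. Kohn, *Singular perturbation and the energy of folds*, J. Nonlinear Sci., 10, 355–390, 2000.

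[15] J.E. Lavery, *Solution of steady-state one-dimensional conservation laws by mathematical programming*, SIAM J. Numer. Anal., 26(5), 1081–1089, 1989.

[16] C.T. Lin and E. Tadmor, *$L^1$-stability and error estimates for approximate Hamilton-Jacobi solutions*, Numer. Math., 87, 701–735, 2001.

[17] P.L. Lions, *Generalized Solutions of Hamilton-Jacobi Equations*, Pitman, Boston, 1982.

[18] P.L. Lions and P.E. Souganidis, *Convergence of MUSCL and filtered schemes for scalar conservation laws and Hamilton-Jacobi equations*, Numer. Math., 69(4), 441–470, 1995.
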